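# On the Fading Memory of the LPV Kalman Filter: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox and Tóth gave an exponentially decaying bound on the effect of a wrong initialization on the covariance matrix of the linear parameter-varying (LPV) Kalman filter. We prove such a bound by a single induction, whose only tool is that inversion reverses the order of positive definite matrices. Assume, as they do, that at every step the decorrelated process noise has covariance at least $\alpha_2I\succ0$, the measurement information is at least $\beta_1I\succ0$, and the decorrelated state matrix has squared norm at most $\delta_1$. Then any two positive semidefinite solutions of the covariance recursion differ after $\tau\ge1$ steps by at most $(\delta_1/\beta_1)(1+\alpha_2\beta_1)^{1-\tau}$. This yields their theorem, with their prefactor, for a suitable admissible choice of the three auxiliary constants in their rate. A choice is unavoidable, because their bound is false for some admissible constants.

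**Index Terms.** Linear parameter-varying system, innovation form, Kalman filter, Riccati recursion.

## I. Introduction

Many identification methods describe noise through the innovation form of a *state-space* (SS) model. For time-invariant systems, the Kalman gain in this form settles to a constant under standard conditions [1]. For *linear parameter-varying* (LPV) systems, it depends on the whole past of the scheduling signal. Cox and Tóth [2] justify truncating that past by their main theorem: if the noise excites, and the output observes, the full state uniformly at every step, then the covariance recursion forgets its initialization exponentially fast. Their argument combines a comparison with suboptimal filters, the covariance bounds and Lyapunov function of Deyst and Price [3], and a trace estimate.

Exponential forgetting is classical, and the shortest route to it known to us is contraction. The Riccati map contracts the Riemannian metric [4], the Thompson metric [5], [6], and related metrics [7]. A compact treatment for linear-quadratic control is given in [8], and [9] converts it into a norm bound for time-varying costs. Park and Tu [10] recently applied Thompson contraction to Kalman filters with truncated history. On this route, one establishes how the metric behaves under inversion, congruence and translation, bounds the initial distance, and finally converts distance into norm. These methods also cover multi-step observability, which is not treated here.

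Our proof needs no metric, no initial distance and no stability theory. It only tracks a number $c$ for which one covariance is at least $c$ times the other, starting from the trivial value $c=0$. The idea of improving such a factor step by step is that of Lincoln and Rantzer [11], [12] for value iteration, and it also underlies the contraction by translations in [4], [7]. What we add is the arrangement. We apply the idea to the information matrices of two arbitrary solutions. The ratio bound that [11], [12] take as a hypothesis is then immediate, matrix inversion replaces the Bellman minimization, and by symmetry one inequality suffices.

We first recall the model and split the covariance recursion into two updates (Sec. II). We then prove the theorem and explain why the auxiliary constants of [2] cannot be arbitrary (Sec. III). A bound on the truncated Kalman gain follows (Sec. IV). The Appendix, which the theorem does not use, repairs the rate of [2] for arbitrary admissible constants when the restart lies between $\alpha_2I$ and the true covariance.

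## II. Preliminaries

### Notation

We write $X\preceq Z$ if $Z-X$ is positive semidefinite, and $\|\cdot\|$ for the Euclidean and spectral norms. For $X,Z\succ0$ and $c\ge0$,

$$cX\preceq Z\iff cZ^{-1}\preceq X^{-1},\tag{1}$$

because both sides say that $c\|Z^{-1/2}X^{1/2}\|^2\le1$. Time ranges over $\mathbb T=\{t_0,t_0+1,\dots\}$.

### A. The LPV-SS model with general noise

Fix a scheduling trajectory $p$ and abbreviate $\mathcal A(p_i)$ to $\mathcal A_i$, and likewise for the other matrices. The model of [2] is

$$x_{i+1}=\mathcal A_ix_i+\mathcal B_iu_i+\mathcal G_iw_i,\qquad y_i=\mathcal C_ix_i+\mathcal D_iu_i+\mathcal H_iv_i,$$

where $x_i\in\mathbb R^{n_{\mathrm x}}$, each $\mathcal H_i$ is invertible, and $(w_i,v_i)$ is zero-mean white Gaussian noise with covariance

$$\begin{bmatrix}\mathcal Q&\mathcal S\\ \mathcal S^\top&\mathcal R\end{bmatrix}\succ0 .$$

The way in which the matrices depend on $p$ plays no role below.

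### B. The innovation form

Put $V_i=\mathcal H_i\mathcal R\mathcal H_i^\top$. The prior covariance $P_i$, written $\mathcal P_{i|i-1}$ in [2], and the Kalman gain $\mathcal K_i$ obey

$$\begin{aligned}
\Omega_i&=\mathcal C_iP_i\mathcal C_i^\top+V_i,\\
\mathcal K_i&=(\mathcal A_iP_i\mathcal C_i^\top+\mathcal G_i\mathcal S\mathcal H_i^\top)\Omega_i^{-1},\\
P_{i+1}&=\mathcal A_iP_i\mathcal A_i^\top+\mathcal G_i\mathcal Q\mathcal G_i^\top-\mathcal K_i\Omega_i\mathcal K_i^\top .
\end{aligned}\tag{2}$$

As in [1, Sec. 5.5] and [2], we decorrelate the noises. Define

$$\begin{aligned}
F_i&=\mathcal G_i\mathcal S\mathcal R^{-1}\mathcal H_i^{-1},& \bar{\mathcal A}_i&=\mathcal A_i-F_i\mathcal C_i,\\
Q_i&=\mathcal G_i(\mathcal Q-\mathcal S\mathcal R^{-1}\mathcal S^\top)\mathcal G_i^\top,& J_i&=\mathcal C_i^\top V_i^{-1}\mathcal C_i,
\end{aligned}$$

and let $\Pi_i=P_i-P_i\mathcal C_i^\top\Omega_i^{-1}\mathcal C_iP_i$ be the posterior covariance. Since $F_iV_i=\mathcal G_i\mathcal S\mathcal H_i^\top$, the gain equals $F_i+\bar{\mathcal A}_iP_i\mathcal C_i^\top\Omega_i^{-1}$. Substituting this into (2) and using the matrix inversion lemma gives the usual time and measurement updates:

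$$P_{i+1}=\bar{\mathcal A}_i\Pi_i\bar{\mathcal A}_i^\top+Q_i,\tag{3a}$$

$$\Pi_i^{-1}=P_i^{-1}+J_i\qquad\text{if }P_i\succ0.\tag{3b}$$

## III. Guaranteed Convergence of the Covariance Matrix

The assumptions of [2] are that, with positive constants and for all $i\in\mathbb T$,

$$\alpha_2I\preceq Q_i\preceq\alpha_1I,\qquad \beta_1I\preceq J_i\preceq\beta_2I,\qquad \delta_2I\preceq\bar{\mathcal A}_i^\top\bar{\mathcal A}_i\preceq\delta_1I.\tag{4}$$

The rate in [2] involves three more constants. Let

$$W_i=(I-\Pi_{i+1}J_{i+1})\bar{\mathcal A}_i,\qquad M_i=\begin{bmatrix}\mathcal C_i\bar{\mathcal A}_{i-1}\\ \mathcal C_{i-1}\end{bmatrix},\qquad L_i=\begin{bmatrix}\mathcal C_i&\mathcal C_i\bar{\mathcal A}_{i-1}\\0&\mathcal C_{i-1}\end{bmatrix}.$$

Call a positive triple $(\beta_3,\beta_5,\beta_6)$ *admissible* if, for all $i\ge t_0+2$ and all vectors $e$,

$$\|M_i\bar{\mathcal A}_{i-2}e\|\ge\beta_3\|e\|,\tag{5a}$$

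$$\operatorname{diag}(\mathcal R,\mathcal R)+L_i\operatorname{diag}(P_i,P_{i-1})L_i^\top\preceq\beta_5I,\tag{5b}$$

$$\beta_6\|W_{i-1}W_{i-2}\|\le1.\tag{5c}$$

These are (5j)–(5l) of [2]. We have read the lower block $\mathcal A_{i-1}$ in its (5j) as $\bar{\mathcal A}_{i-2}$, and the gain in its (5i) as the measurement-update gain. Theorem 1 below depends on neither reading.

Cox and Tóth take the existence of an admissible triple from [3] and fix no values for it. They restart (2) at time $t-\tau$ from

$$\hat P_{t-\tau}=\bar{\mathcal A}_t\hat P_{0,\tau}\bar{\mathcal A}_t^\top+\mathcal Q-\mathcal S\mathcal R^{-1}\mathcal S^\top,\qquad 0\prec\hat P_{0,\tau}\prec\frac{\alpha_2}{\alpha_2\beta_2+1}I .$$

Their Theorem 1 asserts that, uniformly in $t$,

$$\|P_t-\hat P_t\|\le\Gamma\xi^\tau,\tag{6}$$

where

$$\Gamma=\frac{\delta_1n_{\mathrm x}(\alpha_1\beta_1+1)^2(\alpha_2\beta_2+1)}{\alpha_2\beta_1^2},\qquad
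\xi=\frac{\beta_5(\alpha_2\beta_2+1)}{\beta_5(\alpha_2\beta_2+1)+\alpha_2\beta_3\beta_6}.$$

We prove this for every positive semidefinite restart, with an explicit rate.

**Theorem 1.** *Let $P_i\succeq0$ solve (2) on $\mathbb T$. Let $\tau\ge1$ and $s=t-\tau\in\mathbb T$, and let $\hat P_i$, $i\ge s$, solve (2) from any $\hat P_s\succeq0$. Put $\rho=1/(1+\alpha_2\beta_1)$.*

*(i) If $Q_i\succeq\alpha_2I\succ0$, $J_i\succeq\beta_1I\succ0$ and $\|\bar{\mathcal A}_i\|^2\le\delta_1$ on $\mathbb T$, then*

$$\|P_t-\hat P_t\|\le\frac{\delta_1}{\beta_1}\,\rho^{\tau-1}.\tag{7}$$

*(ii) If (4) holds, then $\|P_t-\hat P_t\|\le\Gamma\rho^\tau$. In particular, (6) holds for every admissible triple with*

$$\beta_3\beta_6\le\beta_1\beta_5(\alpha_2\beta_2+1).\tag{8}$$

*Any admissible triple can be made to satisfy (8), while remaining admissible, by decreasing $\beta_6$.*

The proof is one induction. Hats mark the quantities that belong to $\hat P$.

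**Lemma 1.** *Under the assumptions of Theorem 1(i), for all $k\ge0$,*

$$(1-\rho^k)\,\hat\Pi_{s+k}\preceq\Pi_{s+k}.$$

*Proof.* For $i>s$, (3a) gives $P_i,\hat P_i\succeq\alpha_2I$. Thus $\alpha_2\beta_1P_i^{-1}\preceq\beta_1I\preceq J_i$, which by (3b) means

$$P_i^{-1}\preceq\rho\,\Pi_i^{-1}.\tag{9}$$

For $k=0$ the claim is $0\preceq\Pi_s$. Suppose it holds for $k$, and put $i=s+k+1$. Then (3a) gives $(1-\rho^k)\hat P_i\preceq P_i$, so $(1-\rho^k)P_i^{-1}\preceq\hat P_i^{-1}$ by (1). Adding $J_i$ and using (9),

$$\hat\Pi_i^{-1}\succeq\Pi_i^{-1}-\rho^kP_i^{-1}\succeq(1-\rho^{k+1})\,\Pi_i^{-1}.$$

By (1), this is the claim for $k+1$. $\blacksquare$

*Proof of Theorem 1.* By (3b), every posterior covariance lies between $0$ and $\beta_1^{-1}I$. For a singular prior, this follows by continuity. Lemma 1 therefore gives $\hat\Pi_{s+k}-\Pi_{s+k}\preceq\rho^k\beta_1^{-1}I$. The two solutions can be interchanged, so

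$$\|\Pi_{s+k}-\hat\Pi_{s+k}\|\le\rho^k/\beta_1.\tag{10}$$

By (3a), $P_t-\hat P_t=\bar{\mathcal A}_{t-1}(\Pi_{t-1}-\hat\Pi_{t-1})\bar{\mathcal A}_{t-1}^\top$. Taking $k=\tau-1$ proves (7).

For (ii), $\alpha_1\ge\alpha_2$ and $\beta_2\ge\beta_1$ give $\Gamma\ge\delta_1/(\beta_1\rho)$. Condition (8) is equivalent to $\rho\le\xi$, and decreasing $\beta_6$ preserves (5c). $\blacksquare$

### A. The choice of the auxiliary constants

Theorem 1 proves (6) for a suitable admissible triple. It does not prove (6) for every admissible triple, because that statement is false.

To see this, change the unit of the output by replacing $(\mathcal C,\mathcal S,\mathcal R)$ with $(\sigma\mathcal C,\sigma\mathcal S,\sigma^2\mathcal R)$, where $\sigma>0$. This leaves $P$, $\hat P$, $W$ and $\Gamma$ unchanged, and turns an admissible triple into $(\sigma\beta_3,\sigma^2\beta_5,\beta_6)$. As $\sigma\to0$, the rate $\xi$ tends to zero while the left side of (6) stays fixed.

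The derivation in [2] actually leads to $\beta_3^2$ in place of $\beta_3$; see its (12c). That rate is independent of the unit, but it can also fail.

**Example 1.** Take the scalar system with $\mathcal A=10$, $\mathcal C=10^{-2}$, $\mathcal G=\mathcal H=\mathcal Q=1$, $\mathcal R=10^{-4}$ and $\mathcal S=0$. Then (4) holds with $\alpha_1=\alpha_2=\beta_1=\beta_2=1$ and $\delta_1=\delta_2=100$, so $\Gamma=800$. The recursion is

$$P_{i+1}=1+\frac{100P_i}{1+P_i},$$

with constant solution $P=50+\sqrt{2501}\in(100,101)$. The triple $(1,2,100)$ is admissible, since

$$M_i\bar{\mathcal A}_{i-2}=\begin{bmatrix}1\\0.1\end{bmatrix},\qquad \mathcal R+P\|L_i\|^2\le10^{-4}(1+101\cdot102)<2,\qquad W_i=\frac{10}{1+P}<0.1 .$$

It gives $\xi=1/26$, whether or not $\beta_3$ is squared. Choose $\tau=1$ and $\hat P_{0,1}=10^{-2}$, as [2] permits. Then $\hat P_{t-1}=2$ and $\hat P_t=203/3$, so $P_t-\hat P_t>32>\Gamma\xi$.

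## IV. Approximation of the Kalman Gain

Restart (2) at time $t-\tau$ from a constant positive semidefinite matrix. The resulting gain $\hat{\mathcal K}_t$ depends only on $p_{t-\tau},\dots,p_t$.

**Corollary 1.** *Under (4), for $\tau\ge1$ and $t-\tau\in\mathbb T$,*

$$\big\|(\mathcal K_t-\hat{\mathcal K}_t)V_t^{1/2}\big\|\le\frac{\sqrt{\delta_1\beta_2}}{\beta_1}\,\rho^\tau .$$

*Proof.* From $P_t\mathcal C_t^\top\Omega_t^{-1}=\Pi_t\mathcal C_t^\top V_t^{-1}$ we get $\mathcal K_t-\hat{\mathcal K}_t=\bar{\mathcal A}_t(\Pi_t-\hat\Pi_t)\mathcal C_t^\top V_t^{-1}$. Now use $\|\mathcal C_t^\top V_t^{-1/2}\|^2=\|J_t\|\le\beta_2$ and (10) with $k=\tau$. $\blacksquare$

If in addition $\mathcal H_t^{-1}$ is bounded, the gain error thus decays exponentially in $\tau$, uniformly in $t$. This is the convergence expected in [2, Conj. 1]. We make no claim about the strict monotonicity that is also conjectured there.

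## V. Conclusion

Under the one-step excitation and observability bounds of [2], the prior makes up at most a fraction $\rho$ of the posterior information. Each measurement therefore multiplies the relative gap between two covariance solutions by at most $\rho$. This observation proves the fading-memory theorem of Cox and Tóth, for arbitrary positive semidefinite restarts and suitably chosen auxiliary constants.

## Appendix: Arbitrary Admissible Constants

This appendix is not needed for Theorem 1. It shows that the rate derived in [2], with $\beta_3$ squared, is valid for every admissible triple up to a delay of two steps. Put

$$\gamma=\alpha_2^{-1}+\beta_2,\qquad \kappa=\frac{\beta_3^2}{\beta_5\gamma},\qquad \xi_*=\frac1{1+\kappa\beta_6},$$

so that $\xi_*$ is $\xi$ with $\beta_3^2$ in place of $\beta_3$.

**Proposition 1.** *In the setting of Theorem 1, let (4) hold, let $(\beta_3,\beta_5,\beta_6)$ be admissible, and let $\alpha_2I\preceq\hat P_s\preceq P_s$. Then*

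$$\|P_t-\hat P_t\|\le\begin{cases}\Gamma\xi_*^{\,\tau}&\text{if }(1-\kappa)\beta_6\le1,\\[2pt] \Gamma\xi_*^{\,\tau-2}&\text{otherwise.}\end{cases}$$

The restart of [2], read consistently with (3a), is $\hat P_s=\bar{\mathcal A}_{s-1}\hat P_{0,\tau}\bar{\mathcal A}_{s-1}^\top+Q_{s-1}$. It meets the hypothesis for $s\ge t_0+2$, since then $\hat P_{0,\tau}\prec\gamma^{-1}I\preceq\Pi_{s-1}$.

*Proof.* For $i\ge s$, write $Y_i=\Pi_i^{-1}$. The updates (3) preserve order, so $Y_i\preceq\hat Y_i\preceq\gamma I$. With $B=M_{i+2}\bar{\mathcal A}_i$, (3a) and (5b) give

$$B\Pi_iB^\top\preceq M_{i+2}P_{i+1}M_{i+2}^\top\preceq\beta_5I .$$

Then (5a) gives $\beta_3^2\|\Pi_i\|\le\|B\Pi_i^{1/2}\|^2\le\beta_5$. Hence

$$\kappa\gamma I\preceq Y_i\preceq\hat Y_i\preceq\gamma I,\tag{11}$$

and in particular $\kappa\le1$.

We use the Joseph form of the covariance update [1]. For $X,V\succ0$ and any $C,K$,

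$$(X^{-1}+C^\top V^{-1}C)^{-1}\preceq(I-KC)X(I-KC)^\top+KVK^\top,\tag{12}$$

with equality at $K_*=(X^{-1}+C^\top V^{-1}C)^{-1}C^\top V^{-1}$. Indeed, the difference of the two sides is $(K-K_*)(CXC^\top+V)(K-K_*)^\top$.

First take the equality case for $(X,C,V)=(P_{i+1},\mathcal C_{i+1},V_{i+1})$ and insert (3a). Bound the terms not containing $\Pi_i$ by (12) with $X=Q_i$. Together with (11), this gives

$$\Pi_{i+1}-W_i\Pi_iW_i^\top\succeq(Q_i^{-1}+J_{i+1})^{-1}\succeq\gamma^{-1}I\succeq\kappa\Pi_{i+1}.\tag{13}$$

Next take $(X,C)=(Q_i^{-1},\bar{\mathcal A}_i^\top)$ and $K=P_{i+1}^{-1}\bar{\mathcal A}_i\Pi_i$, which is the equality gain for $V=Y_i$. Subtracting that equality from (12) with $V=\hat Y_i$ gives

$$\hat Y_{i+1}-Y_{i+1}=\hat P_{i+1}^{-1}-P_{i+1}^{-1}\preceq K(\hat Y_i-Y_i)K^\top .$$

Since $\Pi_{i+1}K=W_i\Pi_i$, the matrices $E_i=\Pi_i(\hat Y_i-Y_i)\Pi_i$ satisfy $E_{i+1}\preceq W_iE_iW_i^\top$. Moreover,

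$$0\preceq\Pi_i-\hat\Pi_i=E_i-(\Pi_i-\hat\Pi_i)\hat Y_i(\Pi_i-\hat\Pi_i)\preceq E_i,$$

and (11) gives $E_s\preceq(1-\kappa)\gamma\beta_1^{-1}\Pi_s$. Let $\Phi=W_{t-2}\cdots W_s$, a product of $\tau-1$ factors. As $\Gamma\ge\delta_1\gamma/\beta_1^2$, we obtain

$$\|P_t-\hat P_t\|\le\Gamma(1-\kappa)\,\beta_1\|\Phi\Pi_s\Phi^\top\|.\tag{14}$$

If $(1-\kappa)\beta_6\le1$, then $1-\kappa\le\xi_*$. By (13), $\beta_1\|\Phi\Pi_s\Phi^\top\|\le(1-\kappa)^{\tau-1}$, which gives the first bound.

Otherwise $\beta_6^{-1}<\xi_*<1$. Group the factors of $\Phi$ in pairs and apply (5c). If their number is odd, first absorb $W_s$ by (13). In both cases $\beta_1\|\Phi\Pi_s\Phi^\top\|\le\xi_*^{\,\tau-2}$, and (14) gives the second bound. $\blacksquare$
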